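# One-Way Functions Imply a Sharp Computational Threshold for Private Synthetic Data from Bounded-Degree Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to produce differentially private synthetic data is to estimate the distribution of the records privately and then sample from the estimate. We determine when this, or any other method, can run in polynomial time for Ising models with maximum degree $\Delta\ge3$, bounded fields, and couplings of magnitude at most $\beta$. Assuming one-way functions secure against polynomial-size circuits, two-way marginals can be preserved privately to every fixed accuracy in polynomial time if and only if $(\Delta-1)\tanh\beta\le1$. Above this threshold, the lower bound holds for any polynomial number of i.i.d. records, even if the generator is told the true distribution. For marginals of sufficiently large constant order, it forces a total variation error arbitrarily close to one. The same hard distributions can be recovered exactly by a private polynomial-time estimator.

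## I. Introduction

Synthetic data allow analysts to apply ordinary statistical tools to sensitive information while the individuals concerned are protected by differential privacy [3]. In high dimensions, the main obstacle is computational. Building on Dwork et al. [4], Ullman and Vadhan [5] showed that if one-way functions exist, no efficient private generator preserves all two-way marginals of every dataset. Their hard datasets consist of encoded digital signatures. One may therefore hope that the obstacle disappears for data drawn from a standard statistical model, especially one that is easy to learn.

Our point of departure is the work of Bojkovic and Loh [1], who pursue this hope through density estimation. They use an algorithm of Boedihardjo et al. [2] that is efficient once one can sample from a reference measure close to the population, and they supply that measure with a private histogram or kernel estimator. Both estimators use grids of size exponential in the dimension. This leaves a basic question: *if a population can be estimated privately in polynomial time, can it also be synthesized privately in polynomial time?*

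We answer this question for Ising models with maximum degree $\Delta\geq 3$, bounded fields, and couplings bounded by $\beta$. These models can be estimated privately and efficiently for every fixed $\beta$. In Section III, we show that estimation leads to efficient synthetic data, at any fixed accuracy, whenever $(\Delta-1)\tanh\beta\le1$. Our main result, in Section IV, is the converse. If one-way functions secure against circuits exist, then for every larger $\beta$, every efficient private generator makes a constant error on a two-way marginal of some such model. This holds even when the generator is given the model together with the data. Section V draws consequences for continuous data and for reference measures.

Graphical models underlie widely used generators [6], and polynomial running time is known under treewidth restrictions [7]. Their parameters can be learned efficiently without such restrictions [8], also under privacy [9]. The threshold above is the uniqueness threshold on the $\Delta$-regular tree. It is known to govern approximate counting and sampling when only the model is given [10]–[14]. Those lower bounds do not apply to a generator, which also holds genuine samples and could attain perfect accuracy by copying them.

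The closest work is that of Risteski and Vuong [16]. Under cryptographic assumptions, they show that learning to sample is hard for Ising models of bounded width just beyond a spectral threshold, even given the parameters. We share their plan of embedding a cryptographic problem in an Ising model with public parameters. Their task is to reproduce the whole distribution. Our lower bound applies to generators that need only match pairwise correlations to constant accuracy. It also holds at every fixed degree $\Delta\ge3$, and needs only a one-way function. Compared with [5], it confines the hard populations to a learnable parametric family and identifies exactly where in that family hardness begins.

**Notation:** We write $(a)_+=\max\{a,0\}$, $TV$ for total variation distance, and $\kappa(\nu\|\mu)=\sum_x\nu(x)^2/\mu(x)$ for the Rényi condition number. Superscripts index records and subscripts index coordinates. A *solution* of a Boolean circuit is an input that it accepts. The size of a circuit counts its inputs and gates.

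## II. Background

Unless stated otherwise, records lie in $\Omega=\{-1,1\}^p$.

**Definition II.1 (Privacy).** A randomized map $\mathcal M$ is $(\epsilon,\eta)$-differentially private if
$$\mathbb P[\mathcal M(X)\in S]\le e^\epsilon\,\mathbb P[\mathcal M(X')\in S]+\eta$$
for every event $S$ and all datasets $X,X'$ that differ in one record. When $\eta=0$, it is $\epsilon$-differentially private.

**Definition II.2 (Accuracy).** Let $\mathcal F$ be a finite class of functions with values in $[-1,1]$. A dataset $Y=(y^{(1)},\dots,y^{(k)})$ is $\delta$-accurate for $X=(x^{(1)},\dots,x^{(n)})$ if
$$\max_{f\in\mathcal F}\Big|\frac1k\sum_{j=1}^k f(y^{(j)})-\frac1n\sum_{i=1}^n f(x^{(i)})\Big|\le\delta .$$

We represent $d$-way marginals by the class $\mathcal F_d$ of monomials $\prod_{i\in S}x_i$ with $|S|\le d$. Using cells of contingency tables instead changes the error by a factor of at most $2^d$.

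The algorithm of [2] draws $m$ points from a reference measure $\mu$, reweights them by linear programming to fit noisy averages, and samples $k$ records from the result.

**Theorem II.1 (Boedihardjo et al. [2]; see also [1]).** *Let $\delta\in(0,1/2]$ and $\gamma\in(0,1/4)$. Suppose*
$$n\ge\frac{2|\mathcal F|}{\epsilon\delta}\log\frac{|\mathcal F|}{\gamma},\qquad \min\{n,k\}\ge\frac1{\delta^2}\log\frac{|\mathcal F|}{\gamma},\qquad m\ge\frac{K|\mathcal F|}{\delta^2\gamma}.$$
*Then the algorithm is $\epsilon$-differentially private. If $X\sim\nu^{\otimes n}$ and $\kappa(\nu\|\mu)\le K$, its output is $8\delta$-accurate with probability at least $1-4\gamma$.*

**Definition II.3 (Ising populations).** For $\Delta\ge3$ and $\beta>0$, let $\mathcal I_p(\Delta,\beta)$ consist of the distributions
$$\nu(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_i h_ix_i\Big)$$
such that $|J_{ij}|\le\beta$, $|h_i|\le1$, and the graph of nonzero couplings has maximum degree at most $\Delta$. Define
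$$\beta_c=\operatorname{artanh}\frac1{\Delta-1}.$$
For a graph $G$, let $\nu_G$ be the model with coupling $-\beta$ on every edge and no fields.

We treat $\Delta$ and $\beta$ as constants. In lower bounds, an *efficient algorithm* is any probability distribution over circuits of polynomial size. This includes randomized polynomial-time algorithms. It also allows an algorithm to carry polynomially many samples from distributions that do not depend on its input.

**Assumption 1 (One-way functions).** There is a polynomial-time function $F$ such that every polynomial-size circuit family, given $F(v)$ for uniform $v\in\{0,1\}^w$, finds a preimage with probability smaller than any inverse polynomial in $w$.

By averaging, the assumption extends to efficient algorithms in the above sense. Table I summarizes our results.

| Task, in polynomial time | $\beta<\beta_c$ | $\beta=\beta_c$ | $\beta>\beta_c$ |
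|---|---|---|---|
| Private density estimate with $\kappa\le2$ | possible | possible | possible |
| Private synthetic data, two-way marginals | any inverse polynomial error | any constant error | error above a constant* |
| Private synthetic data, tables of large constant order | any inverse polynomial error | any constant error | $TV$ error near one* |

*Table I. Summary of main results for $\mathcal I_p(\Delta,\beta)$. Starred entries are worst-case lower bounds under Assumption 1.*

## III. Sampling from a private Ising estimate

Private estimation is efficient at every temperature. A stronger sample bound under a weaker form of privacy is due to Zhang et al. [9]. The following version suffices here.

**Theorem III.1.** *Fix $\Delta$ and $\beta$, and let $\epsilon,\zeta,\gamma\in(0,1]$. There is an $\epsilon$-differentially private estimator, with sample size and running time polynomial in $p,1/\epsilon,1/\zeta,1/\gamma$, with the following property. Given i.i.d. records from $\nu\in\mathcal I_p(\Delta,\beta)$, with probability at least $1-\gamma$ its output satisfies*
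$$|\hat J_{ij}|\le|J_{ij}|,\qquad |\hat J_{ij}-J_{ij}|\le\zeta,\qquad|\hat h_i-h_i|\le\zeta\qquad\text{for all }i,j.$$
*On this event, the fitted model $\mu$ satisfies $\kappa(\nu\|\mu)\le e^{2p^2\zeta}$ and $TV(\nu,\mu)\le2p^2\zeta$.*

To obtain a model that we can sample, we clip the estimated couplings below the threshold.

> **Algorithm 1: Synthetic data from a private Ising estimate**
>
> **Input:** Dataset $X$, parameters $\epsilon,\zeta,\gamma,k$, and a level $\beta'<\beta_c$.
>
> 1. Compute $(\hat J,\hat h)$ by Theorem III.1, with failure probability $\gamma/4$. If its graph has degree greater than $\Delta$, return a fixed dataset.
> 2. Clip each coupling to $[-\beta',\beta']$, and call the resulting model $\mu$.
> 3. Draw $Y$ from a law within total variation $\gamma/4$ of $\mu^{\otimes k}$, by Weitz's method [10], [11].
>
> **Output:** Synthetic data $Y$.

**Theorem III.2.** *Algorithm 1 is $\epsilon$-differentially private. Let $\epsilon,\delta,\gamma\in(0,1]$, and let $X$ be i.i.d. from $\nu\in\mathcal I_p(\Delta,\beta)$. For suitable parameters, the following hold with probability at least $1-\gamma$.*

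1. *If $\beta<\beta_c$, then for any given finite $\mathcal F$, the output is $\delta$-accurate. The sample size and running time are polynomial in $p,1/\epsilon,1/\delta,1/\gamma$, and $\log|\mathcal F|$.*
2. *If $\beta\ge\beta_c$, the output is $\big(\delta+6d\,[\Delta(\beta-\beta_c)]^{1/3}\big)$-accurate for $\mathcal F_d$. For fixed $d$ and $\delta$, the sample size and running time are polynomial in $p,1/\epsilon,1/\gamma$.*

Both theorems are proved in Appendix B.

**Remark 1.** Part 1 combines known learning and sampling methods. Part 2 adds a stability estimate, which covers the critical point. It also shows that, for marginals of a fixed order, any lower bound on the error must tend to zero as $\beta\downarrow\beta_c$.

## IV. Hardness above the threshold

Call a generator *admissible* if it is efficient, takes a graph $G$ on $p$ vertices and polynomially many records $n=n(p)$, and for every $G$ is $(\epsilon,\eta)$-differentially private in the records, where
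$$\epsilon=O(\log p),\qquad \eta\le\frac1{10n}.$$

**Theorem IV.1.** *Suppose Assumption 1 holds. Fix $\Delta\ge3$ and $\beta>\beta_c$.*

1. *There is $\delta_0=\delta_0(\Delta,\beta)>0$ with the following property. For every admissible generator and all large $p$, there is a graph $G$ of maximum degree at most $\Delta$ such that, on input $G$ and $X\sim\nu_G^{\otimes n}$, the output is $\delta_0$-accurate for $\mathcal F_2$ with probability at most $1/4$. This holds even if synthetic records may lie in $[-1,1]^p$.*
2. *For every $\alpha\in(0,1)$ there is $d=d(\Delta,\beta,\alpha)$ with the following property. For every admissible generator and all large $p$, there is such a graph $G$ for which, with probability at least $3/4$, the empirical distributions of $X$ and $Y$ on some $d$ coordinates are at total variation distance greater than $1-\alpha$.*

The proof occupies Appendices C–F. Together with Theorem III.2, it gives the threshold.

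**Corollary IV.1.1.** *Suppose Assumption 1 holds, and fix $\Delta\ge3$, $\beta>0$, $d\ge2$, and $\epsilon>0$. The following are equivalent.*

- *For every fixed $\delta>0$, there is an $\epsilon$-differentially private generator, with sample size and running time polynomial in $p$, that is $\delta$-accurate for $\mathcal F_d$ with probability at least $2/3$ on every population in $\mathcal I_p(\Delta,\beta)$.*
- $(\Delta-1)\tanh\beta\le1$.

**Remark 2.** The proof must overcome three difficulties.

First, the signature argument of [4], [5] does not transfer directly. The model is public, so it cannot contain a signing key. A model that only verifies signatures puts weight on all valid signatures, including those that the signer cannot produce. We instead construct, from any one-way function, circuits whose *uniformly random* solutions do not help to find an unrelated solution (Appendix C).

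Second, just above $\beta_c$, each spin is only weakly correlated with the information that it encodes. A small fraction of the honest value of a quadratic test must therefore be enough to recover a solution (Appendix D).

Third, the number of records may be any polynomial in the size of the graph. The approximation error of the usual graph gadgets is then too large to ignore, and we remove it by rejection sampling (Appendix E).

## V. Applications

The corollaries in this section are proved in Appendix F.

### A. Statistical tasks

**Graphical model estimation.** For the populations $\nu_G$, Theorem III.1 with $\zeta<\beta$ recovers $G$ as the support of $\hat J$. Thus a curator can privately publish the exact population, with high probability. Under Assumption 1 and above the threshold, the curator still cannot in general produce private records with the right correlations in polynomial time.

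**Covariance estimation on a continuous domain.** The obstruction also occurs for smooth, positive densities. Let $\nu_G^{\mathrm{sm}}$ be obtained from $\nu_G$ by independently replacing each spin $x_i$ with a draw from the density $\frac12(1+x_it/2)$ on $[-1,1]$. Its density on $[-1,1]^p$ is a positive polynomial, and every first partial derivative of its logarithm is bounded by one in absolute value.

**Corollary V.1.** *Under Assumption 1, for $\beta>\beta_c$, part 1 of Theorem IV.1 holds with $\nu_G^{\mathrm{sm}}$ in place of $\nu_G$, for some constant $\delta_0>0$.*

### B. Computational considerations

The method of [1] needs a private reference measure that has a small condition number and can be sampled. Theorem III.1 provides the first property. Above the threshold, the two properties are incompatible.

**Corollary V.2.** *Suppose Assumption 1 holds, and fix $\beta>\beta_c$ and $c,\epsilon>0$. No efficient $\epsilon$-differentially private algorithm can, for every $G$ of maximum degree at most $\Delta$, use polynomially many records from $\nu_G$ to output with probability at least $1/2$ a sampling circuit for a measure $\mu$ with $\kappa(\nu_G\|\mu)\le p^c$.*

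The construction also gives a statement without privacy, which is a bounded-degree counterpart of [16].

**Corollary V.3.** *Suppose Assumption 1 holds and $\beta>\beta_c$. No efficient algorithm, given $G$ and $X\sim\nu_G^{\otimes n}$ with $n$ polynomial, produces a record $y$ such that the law of $(X,y)$ is within total variation $1/2$ of $\nu_G^{\otimes(n+1)}$ for every $G$ of maximum degree at most $\Delta$.*

## VI. Conclusion

Under Assumption 1, we have located the boundary of efficient private synthetic data for bounded-degree Ising populations. Private density estimation is efficient on both sides of this boundary. Beyond it, even the true density and polynomially many records do not suffice to reproduce pairwise correlations privately.

Several questions remain. Our constant $\delta_0$ is very small near $\beta_c$, and we do not know the rate at which the best achievable error vanishes there. Our hard graphs are specially constructed, and random graphs may have a different threshold. Finally, Corollary V.1 gives hardness on a continuous domain but no sharp boundary, and it would be interesting to find one for continuous graphical models.

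## Appendix A. Auxiliary results

We use four published results.

**Lemma A.1 (Klivans and Meka [8]).** *For fixed $\Delta$ and $\beta$, all couplings of $\nu\in\mathcal I_p(\Delta,\beta)$ can be estimated within $\zeta$, with probability at least $1-\gamma$, with sample size and time polynomial in $p$, $1/\zeta$, and $\log(1/\gamma)$.*

**Lemma A.2 (Weitz [10]; see [11] for general two-spin systems).** *Consider an Ising model on a graph of maximum degree $\Delta$, with some spins fixed. The conditional law of any other spin equals the law of the root in the Ising model on its finite tree of self-avoiding walks. The tree inherits the couplings, fields, and fixed spins. Leaves that close a cycle are also fixed, by a rule depending only on the graph. The root has at most $\Delta$ children and other vertices have at most $\Delta-1$.*

The next lemma is Lemma 9 of [15], with Definitions 6 and 7 there, specialized to edge weights $e^{-2\beta}$ and vertex weight one. It builds on [12], [14].

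**Lemma A.3 (Cai et al. [15]).** *Fix $\Delta\ge3$ and $\beta>\beta_c$. There are constants $-1<m_-<m_+<1$ with the following property. For every $t\ge1$ and $\lambda\in(0,1)$, there is a graph $\Gamma$ with $\operatorname{poly}(t,1/\lambda)$ vertices and maximum degree at most $\Delta$. It has $t$ positive and $t$ negative terminal vertices, each of degree at most $\Delta-1$. Each configuration is assigned a phase in $\{-1,1\}$, and under $\nu_\Gamma$,*
$$\varrho(\sigma,\tau):=\frac{\mathbb P(\text{phase}=\sigma,\ \text{terminal spins}=\tau)}{\frac12P_\sigma(\tau)}\in\big[(1-\lambda)^2,(1+\lambda)^2\big]$$
*for all $\sigma,\tau$. Here $P_{1}$ is the product law with means $m_+$ on positive terminals and $m_-$ on negative terminals, and $P_{-1}$ exchanges the two means.*

Throughout, set
$$q=(m_+-m_-)/2\in(0,1).$$

**Lemma A.4 (PCP theorem [17], in the constructive form used in [5]).** *There is $\gamma_0>0$ such that the following can be done in polynomial time. A circuit $C$ is mapped to a 3-CNF formula $\Psi_C$. Each solution of $C$ is mapped to a satisfying assignment of $\Psi_C$. Each assignment satisfying at least a fraction $1-\gamma_0$ of the clauses is mapped to a solution of $C$.*

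## Appendix B. Estimation and sampling

### A. Proof of Theorem III.1

We first estimate all parameters without privacy. Lemma A.1 handles the couplings. For the fields, put $S_i=\sum_{j}J_{ij}x_j$. The conditional odds of $x_i$ given the other spins are $e^{2(h_i+S_i)}$, so
$$e^{2h_i}=\frac{\mathbb E[\mathbf 1\{x_i=1\}e^{-S_i}]}{\mathbb E[\mathbf 1\{x_i=-1\}e^{S_i}]}.$$
Both integrands are bounded, and both expectations are bounded below, by constants. Estimating the couplings within a small multiple of $\zeta/p$ and using empirical averages therefore estimates all parameters within $\zeta/4$, at polynomial cost.

Now subsample and aggregate [26]. Let $\beta_1=\max\{\beta,1\}$ and split the data into
$$B=\Big\lceil\frac{8\beta_1p^2}{\epsilon\zeta}\log\frac{2p^2}{\gamma}\Big\rceil$$
blocks. Run the estimator on each block with failure probability $\gamma/(2B)$, clip its at most $p^2$ coordinates to $[-\beta_1,\beta_1]$, and average over blocks. The average has $\ell_1$-sensitivity at most $2\beta_1p^2/B$. Adding Laplace noise of scale $2\beta_1p^2/(B\epsilon)$ gives $\epsilon$-differential privacy.

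With probability at least $1-\gamma$, every noisy coordinate is within $\zeta/2$ of the truth. Soft-thresholding the couplings at $\zeta/2$ gives the stated parameter bounds. The unnormalized log-densities then differ by at most $p^2\zeta$. Hence $|\log(\nu/\mu)|\le2p^2\zeta$, which implies the remaining claims. ∎

### B. Stability at the threshold

On a tree, let $\ell_v$ be half the log-odds of spin $v$ in the model restricted to its subtree. Then
$$\ell_v=h_v+\sum_{u\text{ child of }v}\Phi_{J_{uv}}(\ell_u),\qquad \Phi_J(\ell)=\operatorname{artanh}(\tanh J\tanh\ell),\tag{1}$$
where fixed spins have $\ell_u=\pm\infty$. Differentiation gives $|\partial_J\Phi_J|\le1$. It also shows that $|\Phi_J'(\ell)|$ is even, nonincreasing in $|\ell|$, and at most $\tanh|J|$. Therefore
$$|\Phi_J(\ell)-\Phi_{J'}(\ell')|\le|J-J'|+2\Phi_{\beta_c}(|\ell-\ell'|/2)\qquad\text{if }|J'|\le\beta_c.\tag{2}$$

**Lemma B.1.** *Let $\nu$ and $\mu$ be Ising models on a common graph of maximum degree $\Delta$, with corresponding parameters differing by at most $\zeta$. If the couplings of $\mu$ are bounded by $\beta_c$, then*
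$$|\mathbb E_\nu f-\mathbb E_\mu f|\le6d(\Delta\zeta)^{1/3}\qquad\text{for all }f\in\mathcal F_d.$$

*Proof.* Put $a=(5\Delta\zeta)^{1/3}$. The claim is trivial if $a>1$. Otherwise, with $\vartheta=1/(\Delta-1)\le1/2$,
$$(\Delta-1)\Phi_{\beta_c}(a)=\sum_{i\ge0}\frac{\vartheta^{2i}\tanh^{2i+1}a}{2i+1}\le a-\frac{\tanh^3a}4\le a-\frac{a^3}{10}.$$
Fix the same spins in both models and apply Lemma A.2. By induction from the leaves, the two values of $\ell_v$ differ by at most $2a$ at every free vertex other than the root. Indeed, a fixed child contributes at most $\zeta$, so (1) and (2) bound the difference by
$$\Delta\zeta+2(\Delta-1)\Phi_{\beta_c}(a)\le2a.$$
At the root, the bound is at most $\frac{\Delta}{\Delta-1}\cdot2a\le3a$. Corresponding conditional probabilities thus differ by at most $3a/2$. Coupling $d$ spins one at a time bounds the total variation between their joint laws by $3da/2$. Expectations differ by at most $3da\le6d(\Delta\zeta)^{1/3}$. ∎

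### C. Proof of Theorem III.2

Privacy follows by post-processing. In Step 3, sample the spins one at a time, computing each conditional probability from (1) on a tree truncated at depth $T$. Since $|\Phi_J|\le\beta'$ and $|\Phi_J'|\le\tanh\beta'$, truncation causes error $O\big([(\Delta-1)\tanh\beta']^T\big)$. Thus $T=O(\log(pk/\gamma))$ suffices, and the truncated trees have polynomial size for fixed $\beta'<\beta_c$.

For part 1, take $\beta'=\beta$ and $\zeta=\delta/(8p^2)$. When Step 1 succeeds, $|\mathbb E_\nu f-\mathbb E_\mu f|\le2\,TV(\nu,\mu)\le\delta/2$.

For part 2, take $\zeta=\min\{\beta_c/2,\ (\delta/(12d))^3/(2\Delta)\}$ and $\beta'=\beta_c-\zeta$. The parameters of $\mu$ and $\nu$ differ by at most $\beta-\beta_c+2\zeta$. Lemma B.1 bounds the difference of expectations by $6d[\Delta(\beta-\beta_c)]^{1/3}+\delta/2$.

In both cases, take $n\ge k=\lceil32\delta^{-2}\log(8|\mathcal F|/\gamma)\rceil$. By Hoeffding's inequality, each of the two i.i.d. samples has all its averages within $\delta/4$ of their expectations, except with probability $\gamma/4$. Steps 1 and 3 contribute $\gamma/4$ each to the failure probability. ∎

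## Appendix C. Circuits whose random solutions cannot be imitated

**Proposition C.1.** *Suppose Assumption 1 holds. Fix $b\ge1$, and let $\mathcal A$ be an efficient algorithm that takes a circuit of size at most $s$ and at most $s^b$ of its solutions. For all large $s$, there are a circuit $C$ of size at most $s$, with solution set $\mathcal W\neq\emptyset$, and a symmetric relation on $\mathcal W$, such that:*

1. *Each solution is related to at most a fraction $s^{-3b}$ of $\mathcal W$.*
2. *Given $C$ and independent uniform elements of $\mathcal W$, the probability that $\mathcal A$ outputs a solution related to none of them is at most $1/100$.*

The construction adapts three ideas. Hashing produces uniformly distributed hard instances [25]. A Nisan–Wigderson design describes many instances succinctly while allowing their witnesses to be tabulated [21]–[23]. A product followed by a hash removes the easy solutions, as in constructions based on inaccessible entropy [24].

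Below, a *random hash* is a uniformly random affine map over $\mathbb F_2$. Its values are uniform and pairwise independent.

### A. Hard preimages

**Lemma C.2.** *Under Assumption 1, for each $w$ there are $\ell\le w+1$, a polynomial-size circuit $g:\{0,1\}^w\to\{0,1\}^\ell$, and a set $H\subseteq\{0,1\}^w$ such that, with $U=g(H)$ and $B=2^{w-\ell}$:*

1. $|U|\ge2^\ell/16$.
2. *For every $u\in U$, we have $|g^{-1}(u)|\le16B$ and $|g^{-1}(u)\cap H|\ge B/(w+1)$.*
3. *Given uniform $u\in\{0,1\}^\ell$, every efficient algorithm finds an element of $g^{-1}(u)\cap H$ with probability smaller than any inverse polynomial.*

*Proof.* By pigeonholing, for some $i\in\{0,\dots,w\}$ the set
$$V=\{v:2^i\le|F^{-1}(F(v))|<2^{i+1}\}$$
has at least $2^w/(w+1)$ elements. Let $I=F(V)$ and choose $\ell$ with $2|I|\le2^\ell<4|I|$. Then $\ell\le w+1$ and
$$2^i\ge\frac{|V|}{2|I|}\ge\frac B{w+1}.$$

Under a random hash into $\{0,1\}^\ell$, each element of $I$ collides with another element of $I$ with probability at most $1/2$. Fix a hash $\chi$ under which at least $|I|/2>2^\ell/8$ elements have no such collision, and set $g=\chi\circ F$.

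At most $2^\ell/16$ strings have more than $16B$ preimages under $g$. Remove these from the hash values of the collision-free elements, and call the remaining set $U$. For $u\in U$, let $y_u$ be the unique element of $I$ with $\chi(y_u)=u$. Put $H=\bigcup_{u\in U}F^{-1}(y_u)$. Then $g^{-1}(u)\cap H=F^{-1}(y_u)$, and the first two claims follow.

For uniform $v$, the value $F(v)$ equals each $y_u$ with probability at least $2^{-\ell}/(w+1)$. So an algorithm with success probability $\pi$ in claim 3, applied to $\chi(F(v))$, inverts $F$ with probability at least $\pi/(w+1)$. ∎

Membership in $H$ need not be efficiently decidable. The next construction nevertheless forces every solution to contain an element of $H$.

### B. Proof of Proposition C.1

**1) A random circuit.** Let $D$ be a large constant, chosen below. Let $\mathbb F$ be a field of characteristic two with $w+1\le|\mathbb F|<2w+2$, and fix distinct $t_1,\dots,t_\ell\in\mathbb F$. Let $\mathcal J$ be the set of polynomials over $\mathbb F$ of degree at most $D$. Put
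$$M=|\mathcal J|=|\mathbb F|^{D+1},\qquad r=384\,w(w+1).$$
For large $w$, elements of $\mathcal J$ are strings of at most $w$ bits.

Independently for each $a\le r$, choose a uniform function $z_a:\mathbb F^2\to\{0,1\}$ and a random hash $\chi_a:\mathcal J\to\{0,1\}^\ell$. Define
$$u_{a,j}=\big(z_a(t_i,j(t_i))\big)_{i\le\ell}\oplus\chi_a(j),\qquad W_a=\{(j,v):g(v)=u_{a,j}\}.$$
Finally, choose $\ell'$ uniformly from $\{1,\dots,2rw\}$ and a random hash $\psi$ with $\ell'$ output bits. The circuit $C$ accepts the set
$$\mathcal W=\Big\{\omega=((j_a,v_a))_{a\le r}\in\prod_aW_a:\ \psi(\omega)=0\Big\}.$$
Given $g$, it is computable from the random choices in polynomial time. For large $w$ its size is at most $w^{c_0}$, where $c_0$ does not depend on $D$. Set $w=\lfloor s^{1/c_0}\rfloor$.

Call two solutions *related* if, for some $a$, they have the same index $j_a$ and $u_{a,j_a}\in U$. Call the random choices *good* if $\mathcal W\ne\emptyset$, claim 1 of the proposition holds, and every solution has $v_a\in H$ for some $a$.

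**2) The choices are good with probability at least $1/(4rw)$.** For each $a$, the strings $u_{a,j}$ are uniform and pairwise independent. By Chebyshev's inequality, at least $M/32$ of them lie in $U$, except with probability $64/M$. Also $\mathbb E|W_a|=MB$. Write $W_a^H=\{(j,v)\in W_a:v\in H\}$. By Lemma C.2 and Markov's inequality, with probability at least $3/4-64r/M$,
$$|W_a^H|\ge\max\Big\{2,\frac{MB}{32(w+1)}\Big\}\ \text{ for all }a,\qquad\sum_a|W_a|\le4rMB.$$
Fix such an outcome, and let $Z=\prod_a|W_a|$. The Cauchy–Schwarz inequality gives
$$\sum_a\frac{|W_a^H|}{|W_a|}\ge\frac{MB}{32(w+1)}\cdot\frac{r^2}{4rMB}=3w.$$
Thus at most $e^{-3w}Z$ tuples in $\prod_aW_a$ have no coordinate in $H$. Moreover, if $u_{a,j}\in U$, the fraction of tuples with $j_a=j$ is at most
$$\frac{16B}{|W_a|}\le\pi_0:=\frac{512(w+1)}M.$$

Since $2^r\le Z\le2^{2rw}$, with probability $1/(2rw)$ the length $\ell'$ satisfies $Z':=Z2^{-\ell'}\in[2^w,2^{w+1})$. Fix this length. Over the choice of $\psi$:

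- Some solution has no coordinate in $H$ with probability at most $e^{-3w}Z'$.
- We have $|\mathcal W|<Z'/2$ with probability at most $4/Z'$.
- For each $(a,j)$ with $u_{a,j}\in U$, more than $2\pi_0Z'$ solutions have $j_a=j$ with probability at most $1/(\pi_0Z')$.

The last two bounds use Chebyshev's inequality. Since $r$ and $M$ are polynomial in $w$, all these probabilities sum to $o(1)$. Outside these events, each solution is related to at most a fraction $4r\pi_0$ of $\mathcal W$. Choose $D$ so that this is at most $s^{-3b}$ for large $s$. The asserted probability bound follows.

**3) An unrelated solution yields a hard preimage.** Suppose that, for infinitely many $s$, claim 2 fails for every good choice. Keep one such $s$ for each of infinitely many $w$.

For a good choice, an unrelated output has a coordinate $(j_a,v_a)$ with $v_a\in H$. Then $u_{a,j_a}\in U$, so no input solution has the same index at position $a$. By averaging, there is a fixed pair $(a,j)$ for which the following event has probability at least $1/(400r^2wM)$:

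> The circuit is satisfiable, no input has $j_a=j$, and the output has $v_a\in g^{-1}(u_{a,j})\cap H$.

This probability does not decrease if the inputs are instead drawn uniformly from $\mathcal W'=\{\omega\in\mathcal W:j_a\ne j\}$, with failure declared when $\mathcal W'$ is empty.

By averaging again, fix all random choices defining $C$ except the $\ell$ bits $z_a(t_i,j(t_i))$, preserving this probability. These bits are in efficient bijection with the uniform string $u=u_{a,j}$. It remains to simulate the experiment efficiently from $u$.

The circuit $C$ is easily computed from $u$. For $j'\ne j$, the polynomials $j$ and $j'$ agree at no more than $D$ points, so $u_{a,j'}$ depends on at most $D$ bits of $u$. Hence the set
$$\mathcal W_{j'}=\{\omega\in\mathcal W:j_a=j'\}$$
is determined by those bits. For every $j'\ne j$ and each of the at most $2^D$ values of those bits, store $|\mathcal W_{j'}|$. If the set is nonempty, also store one independent uniform element for each input of $\mathcal A$. This table has polynomial size and does not depend on $u$.

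Given $u$, generate the $i$th input by choosing $j'$ with probability proportional to $|\mathcal W_{j'}|$ and reading the $i$th stored element. Up to an exponentially small rounding error, the inputs are independent and uniform on $\mathcal W'$. Running $\mathcal A$ then finds an element of $g^{-1}(u)\cap H$ with inverse polynomial probability. This contradicts Lemma C.2. ∎

## Appendix D. Quadratic tests

We need a constructive form of the inapproximability of quadratic programs, due to Arora et al. [18]. We give a full proof, which combines their penalty method with the fortification argument of [19], [20].

**Proposition D.1.** *For every $\xi>0$ there is an integer $\Lambda$ with the following property. From a circuit $C$, one can compute in polynomial time a distribution over polynomially many quadratic forms $Q_e(\phi)$. Each form involves at most $\Lambda$ variables, and its coefficients have absolute sum at most $\Lambda$. Moreover:*

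1. *Each solution $\omega$ yields, in polynomial time, a sign vector $\phi^\omega$ with $Q_e(\phi^\omega)=1$ for all $e$.*
2. *Each vector $\phi$ with entries in $[-1,1]$ and $\mathbb E_e(Q_e(\phi))_+\ge\xi$ yields, in polynomial time, a solution of $C$.*

*Proof.* **1) A basic game.** A referee chooses a uniform clause of $\Psi_C$ and a uniform variable in it. Alice receives the clause and assigns its variables. Bob receives the variable and assigns it. They win if Alice satisfies the clause and agrees with Bob.

Put $\rho=1-\gamma_0/3$. If deterministic strategies win with probability greater than $\rho$, Bob's assignment violates less than a fraction $\gamma_0$ of the clauses. Lemma A.4 then gives a solution. Explicitly given independent randomized strategies are equally useful, since taking best responses in turn makes them deterministic without lowering their value.

**2) Amplification.** Play $r$ independent rounds in parallel. In each round, each player's true question is placed at a uniform position in a row of $t$ questions. The other entries are independent draws from that player's marginal question distribution. The two players' positions and extra questions are independent. Each player sees only their rows and answers all entries. They win if the answers to the true questions win every round.

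Choose constants $r$, and then $t$, so that
$$\rho^r+2r\,16^rt^{-1/2}<\xi/4.\tag{3}$$
We claim that deterministic strategies of value at least $\xi/4$ efficiently yield a solution.

Let $P_i$ be the probability of winning rounds $1,\dots,i$, with $P_0=1$. Fix all the referee's choices outside round $i$. Partition Alice's possible rows in round $i$ according to her answers to the earlier true questions, and do the same for Bob. Winning the earlier rounds is then a disjoint union of at most $16^r$ rectangles $S\times T$ of pairs of rows.

For one rectangle, let $a(c)$ be the probability that Alice's row lies in $S$ given true clause $c$, and let $\bar a$ be its mean. Her row has i.i.d. entries. The variables $\mathbb P(S\mid\text{entry }l)-\bar a$, for $l\le t$, are therefore mutually orthogonal projections of $\mathbf 1_S-\bar a$, so their variances sum to at most $1/4$. Since
$$a(c)=\frac1t\sum_{l\le t}\mathbb P(S\mid\text{entry }l=c),$$
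Jensen's inequality gives $\operatorname{Var}a(c)\le1/(4t)$. Define $b(v)$ and $\bar b$ in the same way for Bob. Then
$$\mathbb E|a(c)b(v)-\bar a\bar b|\le t^{-1/2}.\tag{4}$$

The rectangle defines strategies for the basic game. Given $c$, Alice samples her row and position conditionally on the row lying in $S$, and uses her answer at that position. She answers arbitrarily if $a(c)=0$. Bob does likewise. Let $W(c,v)$ be their probability of winning on $(c,v)$.

The rows are independent given the true questions. So if $\mathbb EW\le\rho$, two applications of (4) give
$$\mathbb P(S\times T,\ \text{round }i\text{ won})=\mathbb E[abW]\le\rho\,\mathbb P(S\times T)+2t^{-1/2}.$$
If all these derived strategies had value at most $\rho$, we would have $P_i\le\rho P_{i-1}+2\cdot16^rt^{-1/2}$ for every $i$. By (3), this would give $P_r<\xi/4$. Hence some derived strategy has value greater than $\rho$. There are polynomially many of them, each explicitly computable, which proves the claim.

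**3) The quadratic forms.** Pad the answer sets of the amplified game to a common constant size $A$. For each question $u$ of either player, introduce variables $\phi_u(z)$ for $z\in\{-1,1\}^A$. With $z$ uniform, put
$$\hat\phi_u(i)=\mathbb E_z[\phi_u(z)z_i],\qquad D_u=\mathbb E_z\Big(\phi_u(z)-\sum_i\hat\phi_u(i)z_i\Big)^2.$$
Let $e$ denote all the referee's choices, and let $u,v$ be the resulting questions. Define
$$Q_e(\phi)=\sum_{(i,j)\text{ winning for }e}\hat\phi_u(i)\hat\phi_v(j)-A^22^A(D_u+D_v).$$
The number of variables and the absolute sum of coefficients are bounded in terms of $A$.

A solution gives answers $i_u$ that always win. Setting $\phi^\omega_u(z)=z_{i_u}$ gives $Q_e=1$, which is claim 1.

For claim 2, call $u$ regular if $D_u\le2^{-A}$. In that case $|\phi_u(z)-\sum_i\hat\phi_u(i)z_i|\le1$ for every $z$. Choosing $z_i$ to be the sign of $\hat\phi_u(i)$ shows that $\sum_i|\hat\phi_u(i)|\le2$. On a regular question, let the player answer $i$ with probability at least $|\hat\phi_u(i)|/2$.

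If both questions are regular, the players win with probability at least $Q_e(\phi)/4$. Otherwise $Q_e(\phi)\le0$, because its first sum is at most $A^2$. The value of these strategies is therefore at least $\mathbb E_e(Q_e(\phi))_+/4\ge\xi/4$. Make them deterministic by best responses and apply Step 2. ∎

## Appendix E. Embedding in an Ising model

Fix $\xi$, and let $\Lambda$, $Q_e$, and $\phi^\omega$ be as in Proposition D.1.

### A. Solutions as ground states

**Lemma E.1.** *There are constants $c_1,c_2$ such that a satisfiable circuit $C$ of size at most $s$, with solution set $\mathcal W$, can be transformed in polynomial time into a nonnegative function*
$$\mathcal E(\sigma)=\mathcal E_0+\sum_{i<j}a_{ij}\sigma_i\sigma_j,\qquad\sigma\in\{-1,1\}^N,\quad N\le s^{c_1},$$
*for large $s$. The $a_{ij}$ are integers with $\sum_j|a_{ij}|\le c_2$ for every $i$, and:*

1. *The zeros of $\mathcal E$ correspond bijectively to pairs $(\omega_0,\omega)\in\{-1,1\}\times\mathcal W$. Each is computable from its pair in polynomial time, and contains $\omega_0\phi^\omega$ in a fixed set of positions.*
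2. *If $2Ne^{-2\theta}\le1/2$, the law proportional to $e^{-\theta\mathcal E}$ gives probability at most $4Ne^{-2\theta}$ to $\{\mathcal E>0\}$.*

*Proof.* Represent true by $1$, and encode a sign $x$ as $\omega_0x$, where $\omega_0$ is carried by a reference wire. Under this encoding, the conjunction of two wires is their majority with $-\omega_0$. Any circuit can thus be written with copy, negation, and three-input majority gates. Adding copy gates makes the fan-out bounded and the inputs of each gate distinct.

Assign a spin to each wire. Give a constraint $z=\pm x$ the energy $1\mp xz$. Give a constraint $z=\operatorname{maj}(x_1,x_2,x_3)$ the energy
$$\tfrac12\big[(x_1+x_2+x_3-2z)^2-1\big]=3+x_1x_2+x_1x_3+x_2x_3-2z(x_1+x_2+x_3).$$
Each energy is zero if the constraint holds and at least two otherwise.

Suppose $C$ has $m$ inputs. Create $m+1$ registers, each holding $m$ encoded inputs and a reference wire. Join consecutive registers by coordinatewise equality constraints. Attach to each register its own copy of $C$, with a constraint that the output equals that register's reference. Attach to the first register a circuit computing $\omega_0\phi^\omega$ on distinct wires. Let $\mathcal E$ be the total energy. There are at most $N$ constraints, and each spin occurs in boundedly many. Claim 1 is immediate.

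A configuration is determined by its set of violated constraints and the contents of any one register. Suppose exactly $v\ge1$ constraints are violated. If $v\le m$, some copy of $C$ has no violation, so its register has at most $2|\mathcal W|$ possible values. If $v>m$, the first register has $2^{m+1}\le2^v$ possible values. In either case there are at most $2|\mathcal W|(2N)^v$ such configurations.

The total weight of $\{\mathcal E>0\}$, divided by that of the zeros, is therefore at most $\sum_{v\ge1}(2Ne^{-2\theta})^v$. This proves claim 2. ∎

### B. Simulating the population

**Proposition E.2.** *Fix $\Delta\ge3$, $\beta>\beta_c$, $\xi>0$, and an integer $L\ge1$. There is a constant $c_3$ such that the following holds for every fixed $c\ge1$ and all large $p$, with $s=\lfloor p^{1/c_3}\rfloor$.*

*An efficient algorithm maps each satisfiable circuit $C$ of size at most $s$ to a graph $G$ on $p$ vertices, of maximum degree at most $\Delta$, and a linear map $x\mapsto\phi(x)$. Each coordinate of $\phi(x)$ is a signed average of $2L$ spins, and different coordinates use disjoint spins. Moreover:*

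1. *For $x\sim\nu_G$, we have $\mathbb E_x\mathbb E_e|Q_e(\phi(x))-q^2|\le5\Lambda/\sqrt L$.*
2. *An efficient algorithm turns $C$ and $s$ independent uniform solutions into one record whose law is within total variation $5p^{-2c}$ of $\nu_G$.*

*Proof.* **1) The graph.** Put $\vartheta=\tanh\beta$ and define $\theta_0$ by
$$e^{2\theta_0}=\frac{(1-\vartheta m_+m_-)^2}{(1-\vartheta m_+^2)(1-\vartheta m_-^2)}.\tag{5}$$
The numerator exceeds the denominator by $\vartheta(m_+-m_-)^2$, so $\theta_0>0$. Take $c_2$ to be an integer, and set
$$R=\Big\lceil\frac{(c+1)\log p}{\theta_0}\Big\rceil,\qquad t=L+c_2R,\qquad\lambda=\frac1{8s^{c_1}}.$$
Fix the gadget $\Gamma$ from Lemma A.3. It does not depend on $C$.

Take one copy of $\Gamma$ for each spin of $\mathcal E$. Join copies $i$ and $j$ by $R|a_{ij}|$ *links*, each consisting of two edges on unused terminals. If $a_{ij}>0$, a link joins positive to positive and negative to negative. If $a_{ij}<0$, it joins positive to negative and negative to positive. Degrees remain at most $\Delta$, and each copy retains at least $L$ unused terminals of each sign.

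Since $t\le s$ for large $p$, the number of vertices is at most $s^{c_3}$, for a constant $c_3$ independent of $c$. Add isolated vertices to reach $p$.

Each coordinate of $\omega_0\phi^\omega$ corresponds to a copy of $\Gamma$. Using $L$ unused terminals $v_l^\pm$ of each sign in that copy, define the corresponding coordinate of $\phi(x)$ to be
$$\frac1{2L}\sum_{l=1}^L\big(x_{v_l^+}-x_{v_l^-}\big).$$

**2) The law of the phases.** Under $\nu_G$, the phases $\sigma_i$ and terminal configurations $\tau_i$ have joint law proportional to
$$\prod_{i\le N}\varrho(\sigma_i,\tau_i)\cdot\prod_{i\le N}P_{\sigma_i}(\tau_i)\prod_{\text{link edges }uv}(1-\vartheta x_ux_v).\tag{6}$$
Call the law obtained by omitting the first product the *ideal law*. The ratio of the smallest to the largest value of that product is at least
$$\Big(\frac{1-\lambda}{1+\lambda}\Big)^{2N}\ge1-4N\lambda\ge\frac12.\tag{7}$$
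Hence (6) has density at most two with respect to the ideal law.

Sum out the terminals in the ideal law. A link with $a_{ij}>0$ contributes the denominator of (5) if $\sigma_i=\sigma_j$, and the numerator otherwise. For $a_{ij}<0$, the roles are reversed. The ideal law of $\sigma$ is therefore proportional to $e^{-R\theta_0\mathcal E(\sigma)}$. Since $2Ne^{-2R\theta_0}\le p^{-2c}$, Lemma E.1 gives
$$\nu_G(\mathcal E(\sigma)>0)\le4p^{-2c}.\tag{8}$$

**3) Proof of claim 1.** Under the ideal law, condition on the zero of $\mathcal E$ indexed by $(\omega_0,\omega)$. Then $\phi(x)$ has mean $q\omega_0\phi^\omega$, and each coordinate has variance at most $1/L$. We have $Q_e(q\omega_0\phi^\omega)=q^2$. Using $|ab-a'b'|\le|a-a'|+|b-b'|$ on $[-1,1]$, we obtain
$$\mathbb E|Q_e(\phi(x))-q^2|\le2\Lambda/\sqrt L.$$
Passing to (6) costs a factor of two. By (8), the remaining phases contribute at most $4(\Lambda+1)p^{-2c}$. This proves claim 1 for large $p$.

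**4) Proof of claim 2.** A uniform solution and a fair sign give a uniform zero $\sigma$ of $\mathcal E$. Given $\sigma$, the ideal terminal law is a product over link edges and unused terminals, so it can be sampled efficiently. Accept the resulting proposal with probability
$$\prod_{i\le N}\frac{\varrho(\sigma_i,\tau_i)}{(1+\lambda)^2}.$$
By (7), this is at least $1/2$. An accepted proposal has exactly the law (6) conditioned on $\mathcal E=0$. Make one proposal from each of the $s$ solutions and keep the first that is accepted. All are rejected with probability at most $2^{-s}$, in which case output a fixed record.

Given the phases and terminals, the copies of $\Gamma$ are independent, each with law $\nu_\Gamma$ conditioned on its own $(\sigma_i,\tau_i)$. There are only $2^{2t+1}=\operatorname{poly}(p)$ possible pairs, and their conditional laws do not depend on $C$. The algorithm can therefore carry, for every copy and every pair, an independent conditional configuration. In the same way it carries independent coins with each required bias, for every proposal.

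Reading off the appropriate configurations, and adding fair signs on the isolated vertices, completes the record. By (8), its law is within $4p^{-2c}+2^{-s}\le5p^{-2c}$ of $\nu_G$. ∎

## Appendix F. Proofs of the lower bounds

### A. Proof of Theorem IV.1

For part 1, set $\alpha=1$. In both parts, take $\xi=\alpha q^2/4$ and obtain $\Lambda$ from Proposition D.1. Choose $L$ with $5\Lambda/\sqrt L\le\alpha q^2/40$, and set
$$\delta_0=\frac{q^2}{4\Lambda},\qquad d=2L\Lambda.$$
None of these constants depends on the generator.

Given an admissible generator $\mathcal M$, choose $c\ge1$ such that $n,e^\epsilon\le p^c$ for large $p$. Apply Proposition E.2. For a satisfiable circuit $C$ and its graph $G$, call a record $y$ *decodable* if
$$\mathbb E_e\big(Q_e(\phi(y))\big)_+\ge\xi.$$
A decodable record efficiently yields a solution of $C$.

**1) An accurate output contains a decodable record.** Let $X\sim\nu_G^{\otimes n}$. By Proposition E.2 and Markov's inequality, with probability at least $9/10$,
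$$\frac1n\sum_{i}\mathbb E_e\big|Q_e(\phi(x^{(i)}))-q^2\big|\le\frac{\alpha q^2}4.\tag{9}$$
Assume (9).

In part 1, the quadratic form $\bar Q(x)=\mathbb E_eQ_e(\phi(x))$ has average at least $3q^2/4$ on $X$. Its coefficients have absolute sum at most $\Lambda$. Those of the square terms $x_v^2$ have absolute sum at most $\Lambda/(2L)\le q^2/4$. On any $\delta_0$-accurate dataset with records in $[-1,1]^p$, its average is therefore at least
$$\frac{3q^2}4-\Lambda\delta_0-\frac{q^2}4=\xi.$$
So some synthetic record is decodable.

In part 2, let $T_e(x)=\mathbf 1\{Q_e(\phi(x))\ge q^2/2\}$, which depends on at most $d$ coordinates. By (9), the average of $\mathbb E_eT_e$ on $X$ is at least $1-\alpha/2$. If every $d$-way table of $Y$ is within total variation $1-\alpha$ of that of $X$, the average on $Y$ is at least $\alpha/2$. Some synthetic record then has $\mathbb E_e(Q_e)_+\ge(\alpha/2)(q^2/2)=\xi$, so it is decodable.

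**2) An algorithm for circuits.** Define $\mathcal A$ as follows. It takes $C$ and $n$ blocks of $s$ solutions. It constructs $G$ and converts each block into one record by Proposition E.2, using independent randomness. It then runs $\mathcal M$. If the output contains a decodable record, $\mathcal A$ returns the resulting solution.

This algorithm is efficient. Changing one block changes only one record, so $\mathcal A$ is $(\epsilon,\eta)$-differentially private with respect to blocks.

Suppose the theorem fails for infinitely many $p$, and keep one such $p$ for each of infinitely many $s$. Choose a constant $b$ with $ns\le s^b$ and $e^\epsilon\le s^b$. Let $C$ and its relation be given by Proposition C.1 for $\mathcal A$.

**3) Privacy rules out related solutions.** Let the blocks consist of independent uniform solutions. Let $E_i$ be the event that the output is related to a solution in block $i$.

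If $\mathcal A$ is run with block $i$ replaced by an independent copy, its output is independent of the original block. It is then related to that block with probability at most $s\cdot s^{-3b}$. Applying privacy for fixed values of the blocks, and averaging, gives
$$\mathbb P(E_i)\le e^\epsilon s^{1-3b}+\eta.$$
Thus some $E_i$ occurs with probability at most $s^{-b}+1/10$. By Proposition C.1, $\mathcal A$ returns an unrelated solution with probability at most $1/100$. In total, it returns a solution with probability at most $0.11+o(1)$.

The simulated dataset is within total variation $5np^{-2c}=o(1)$ of $\nu_G^{\otimes n}$. By Step 1, the probability that $\mathcal M$ meets the relevant accuracy requirement on $\nu_G$ is at most
$$0.1+0.11+o(1)<1/4.$$
This contradicts the assumed failure of the theorem. ∎

### B. Proofs of the corollaries

*Corollary V.1.* The smoothed coordinates lie in $[-1,1]$ and, given the spins, are independent with means $x_i/6$. Step 3 of the proof of Proposition E.2 therefore applies to smoothed records, with $q/6$ in place of $q$. Claim 2 of that proposition is preserved by smoothing each simulated record. Repeat the proof of part 1 of Theorem IV.1 with these changes. ∎

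*Corollary V.2.* Suppose such an algorithm exists. Run it on one part of the data. On a second, disjoint part, apply Theorem II.1 with the resulting $\mu$ and
$$\mathcal F=\mathcal F_2,\qquad K=p^c,\qquad\delta=\delta_0/10,\qquad\gamma=1/16.$$
Make the second part large enough that the first is at most a fraction $\delta$ of the dataset. Averages over the second part and over the whole dataset then differ by at most $2\delta$. The combined generator is efficient and $\epsilon$-differentially private. It is $\delta_0$-accurate with probability at least $\frac12\cdot\frac34>\frac14$, contradicting Theorem IV.1. ∎

*Corollary V.3.* Suppose such an algorithm exists. Use it in place of $\mathcal M$ in Step 2 above, with $\alpha=1$, and choose $C$ by Proposition C.1.

A record drawn from $\nu_G$ independently of the blocks is decodable with probability at least $9/10$, by (9) with $n=1$. By independence, its decoded solution is related to an input solution with probability at most $ns\cdot s^{-3b}=o(1)$.

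The algorithm sees the blocks only through the simulated dataset. Hence the joint law of the blocks and its output is within total variation $1/2+o(1)$ of the joint law of the blocks and an independent record. So $\mathcal A$ finds an unrelated solution with probability at least $2/5-o(1)$, contradicting Proposition C.1. ∎
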